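# Local Search, Two Occurrences, and MAX SNP-Hardness

Claude

*Autonomous unpublished manuscript*

We classify the weighted maximum constraint satisfaction problems in which every variable occurs in at most two constraints. The domain is any finite set, and the constraints come from any finite set of nonnegative rational-valued functions. The values of a variable may carry arbitrary weights, which do not count as occurrences. We show that every such problem has a polynomial-time approximation scheme or is MAX SNP-hard, and that a finite test on the functions tells which. Outside the known supermodular case, the scheme is local search. Our analysis does not depend on the arity of the constraints, and it also gives an approximation scheme for weighted matroid parity in any matroid given by an independence oracle.

## 1. INTRODUCTION AND DEFINITIONS

Bounds on the number of occurrences of a variable have been central to approximability since Papadimitriou and Yannakakis introduced MAX SNP [PY]. Their proof that MAX 3SAT remains complete with at most $B$ occurrences per variable, for some constant $B$, is the step that leads to all their complete graph problems. We now know that MAX SNP-hard problems have no polynomial-time approximation scheme (PTAS) unless P = NP [ALMSS]. It is then natural to ask exactly which constraints give hard problems, and for which $B$.

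For large $B$ there are good answers, in the Boolean case [Cr, KSTW] and beyond. Deineko, Jonsson, Klasson, and Krokhin [DJKK] treat predicates on any finite domain, when constraints of the form $x=a$ are also available. Either some ordering of the domain makes all the predicates supermodular, and the problem is solvable exactly, or it has no PTAS unless P = NP, even with bounded occurrences. Exact optimization of rational-valued constraints is classified in [KZ, TZ].

The case $B=2$ is different. Variables are now the edges of a graph whose nodes are the constraints, and matching becomes a second source of tractability. Even Boolean satisfiability is difficult to classify here. Feder [Fe] showed that, when constants are available, new tractable cases can arise only if all the relations are *delta-matroids*. Polynomial algorithms have been found for subclasses, notably the even delta-matroids [KKR]. Kuivinen [Ku] obtained partial results on approximating MAX ONES with two occurrences.

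The same difficulty appears in *matroid parity*, where each variable controls two elements of a matroid. For general matroids, an exact solution needs exponentially many oracle calls [JK, Lo]. Lee, Sviridenko, and Vondrák [LSV] showed that local search is a PTAS for unit weights, and left the weighted problem open. With weights, there is a PTAS for strongly base orderable matroids [So] and an exact algorithm for linearly represented ones [IK]. The obstacle in general is that the difference between two solutions need not split into alternating paths that can be applied independently.

We get around this obstacle by a parametric argument that uses no paths. It needs just one property of the constraints, which we call *narrowness*. For narrow constraints, a solution that cannot be improved by changing $L$ variables has relative error $O(1/\sqrt L)$. Conversely, given weights on the values of the variables, a set of constraints that is neither narrow nor supermodular is MAX SNP-hard with two occurrences. The positive result also yields a PTAS for weighted matroid parity; we know of no earlier one for general matroids.

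Let $D$ be a finite set, and let $\Gamma$ be a finite set of functions $f:D^r\to\mathbb Q_{\ge0}$, of various arities $r$. An instance of MAX($\Gamma$)-$B$ has a set $E$ of variables, and asks for an assignment $x\in D^E$ that maximizes

$$\sum_j w_j f_j(x_{S_j})+\sum_{e\in E}p_e(x_e).$$

Here $f_j\in\Gamma$, each $S_j$ is a tuple of distinct variables, and every variable belongs to at most $B$ of the tuples. The weights $w_j$ and the unary terms $p_e$ are nonnegative, rational, and part of the input.

Hardness refers to the L-reductions of [PY]. These increase the optimum by at most a constant factor, and map solutions back while increasing the absolute error by at most a constant factor.

A *tilt* of $f:D^r\to\mathbb R$ is any function $f(x)+\sum_i q_i(x_i)$ with $q_i:D\to\mathbb R$. We say that $f$ is *narrow* if, whenever a tilt of $f$ has exactly two maximizers, they differ in at most two coordinates. For rational $f$, the existence of a tilt with two prescribed maximizers is a finite system of rational linear conditions. Thus narrowness is decidable, and a violation can always be witnessed by a rational tilt.

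On the Boolean domain, narrowness is the finite-valued case of the polyhedral definition of valuated delta-matroids in [CCLV], which extends a notion of Dress and Wenzel [DW]. We need two facts about it. The second is a valued counterpart of the composition of delta-matroids [BC].

PROPOSITION 1. *If $f$ is narrow and $x$ does not maximize $f$, then $f(x')>f(x)$ for some $x'$ that differs from $x$ in at most two coordinates.*

*Proof.* Encode $z\in D^r$ by its indicator vector $\chi(z)\in\{0,1\}^{r\times D}$. Let $Q$ consist of the convex hull of the points $(\chi(z),f(z))$ and everything below it in the last coordinate. The vertices of $Q$ are exactly these points.

The vertex of $x$ is not highest, so an edge of $Q$ leads from it to a higher vertex, say that of $x'$. This edge is the set of maximizers of a linear functional on $Q$. Since the edge is bounded, the last coefficient of the functional is positive. Dividing by it gives a tilt of $f$ whose only maximizers are $x$ and $x'$. ∎

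PROPOSITION 2. *Narrowness is preserved by tilting, multiplying by a nonnegative number, fixing an argument, and adding functions on disjoint sets of arguments. It is also preserved by contracting two arguments, that is, by passing from $f$ to*

$$h(x)=\max_{t\in D}f(x,t,t).$$

*Proof.* Tilts and multiples are immediate. An argument can be fixed by giving one of its values a large reward. The maximizers of a disjoint sum form a Cartesian product, so if there are exactly two, they differ in only one summand.

For contraction we use the following observation. Suppose that $g(x,t)$ is narrow, $a\ne b$, and $g(\cdot,a)$ and $g(\cdot,b)$ have unique maximizers $u$ and $v$. Then $u$ and $v$ differ in at most *one* coordinate. Indeed, a suitable tilt on $t$ makes $(u,a)$ and $(v,b)$ the only maximizers of $g$, and these already differ at $t$.

Now suppose that a tilt of $h$ has exactly two maximizers $x,y$, of value $M$. Absorb the tilt into $f$. If $f(x,t,t)=f(y,t,t)=M$ for some $t$, then $x,y$ are the only maximizers of the narrow function $f(\cdot,t,t)$, and we are done.

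Otherwise there are $a\ne b$ such that $x$ is the unique maximizer of $f(\cdot,a,a)$ and $y$ is the unique maximizer of $f(\cdot,b,b)$. A small further tilt preserves both facts and gives $f(\cdot,b,a)$ a unique maximizer $z$. Apply the observation to $f(\cdot,\cdot,a)$ and to $f(\cdot,b,\cdot)$. It shows that $z$ differs from each of $x$ and $y$ in at most one coordinate. ∎

## 2. APPROXIMATION SCHEMES AND HARD PROBLEMS

We begin with some examples. Boolean vectors are identified with sets.

1. Every function of at most two arguments is narrow, on any domain.

2. A function on Boolean vectors has the *exchange property* (is $\mathrm M^\natural$-concave [Mu]) if, for all $X,Y$ and $i\in X\setminus Y$, there is a set $Z$, either $\{i\}$ or $\{i,j\}$ with $j\in Y\setminus X$, such that
$$f(X\triangle Z)+f(Y\triangle Z)\ge f(X)+f(Y).$$
Such functions are narrow. Tilting does not affect the inequality, and if $X,Y$ are the only maximizers, named so that $X\setminus Y\ne\emptyset$, it forces $X\triangle Z=Y$. Concave functions of $|X|$ have the exchange property, and negating arguments preserves narrowness. Hence clauses and not-all-equal constraints are narrow.

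3. Parity is narrow. If two maximizers of a tilt differ in three or more positions, flip two of these positions in both. The sum of their values is unchanged, so we obtain further maximizers.

4. The predicate ONE-IN-THREE is narrow. Its sums over the four antipodal pairs of the cube are $0,1,1,1$, and a tilt adds the same number to all four. No antipodal pair can therefore be the whole set of maximizers.

5. The predicate ONE-IN-FOUR is not narrow. Fix one argument to 1, and reward a 1 in each other argument by $1/3$. The maximizers are $000$ and $111$.

The next theorem places no bound on the arity. It concerns a single narrow function $H$ whose arguments are indexed by $E\times\{1,2\}$. We write $F(x)=H(x,x)$ for its value when both $(e,1)$ and $(e,2)$ receive $x_e$. An assignment is *$L$-optimal* if no change of at most $L$ variables increases $F$.

THEOREM 1. *Let $H$ be narrow, and suppose that changing a single argument $(e,i)$ always changes $H$ by at most $c_e$ in absolute value. Let $k$ be a positive integer. If $x$ is $2k^2$-optimal, then for every assignment $y$,*

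$$F(y)-F(x)\le\frac{120}{k}\sum_{e:\,x_e\ne y_e}c_e .$$

*Proof.* The plan is as follows. If the bound fails, we find a solution that is separated from $x$ by a deep valley of a suitably tilted objective. We then let the two occurrences of a few variables move separately, and vary the weights continuously. The optimum has to jump across the valley at some point, and narrowness will forbid the jump.

By a limiting argument we may assume that all $c_e$ are positive. Round each up to a power of two. It suffices to prove the bound with 60 in place of 120 for the rounded numbers, which we call *sizes*.

Let $E_0=\{e:x_e\ne y_e\}$. For $A\subseteq E_0$, put $c(A)=\sum_{e\in A}c_e$, and let $\gamma(A)$ be the increase in $F$ when the variables of $A$ are switched from their values in $x$ to their values in $y$. Then

$$|\gamma(A)-\gamma(A')|\le 2c(A\triangle A'),$$

and $\gamma(A)\le0$ whenever $|A|\le 2k^2$.

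*Small sets.* Let $\tau(A)$ be the least size shared by at least $k$ members of $A$, or $\infty$ if there is none. Passing to a subset cannot decrease $\tau$. Call $A$ *small* if $c(A)\le 2k^2\tau(A)$, and *large* otherwise. We claim that

$$\gamma(A)\le 2c(A)/k\qquad\text{for every small }A. \tag{1}$$

Let $A$ be small and nonempty, and put $t=c(A)/(2k^2)\le\tau(A)$. At most $2k^2$ members have size at least $t$, so switching these alone gains nothing. Each power of two below $t$ is the size of fewer than $k$ members. The remaining members therefore have total size less than $2kt=c(A)/k$. This proves (1).

*The valley.* Suppose, for contradiction, that $\gamma(E_0)>60c(E_0)/k$. By (1), $E_0$ is large. Choose a large set $S$ that maximizes

$$\mu=\frac{\gamma(S)}{c(S)-k^2\tau(S)}.$$

(Maximizing a corrected density is a device familiar from the extraction of expanders [KS].) The denominator is positive for all large sets, and $\mu>60/k$. Put $N=c(S)$, $\tau=\tau(S)$, and

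$$\theta=\frac{\gamma(S)}N=\mu\Bigl(1-\frac{k^2\tau}N\Bigr).$$

We have $N>2k^2\tau$ and $30/k<\theta\le2$. In particular $k>15$.

For $A\subseteq S$ define $\Phi(A)=\gamma(A)-\theta c(A)$, so that $\Phi(\emptyset)=\Phi(S)=0$. If $A$ is small, (1) gives

$$\Phi(A)\le-28c(A)/k.$$

If $A$ is large, the choice of $S$ and the inequality $\tau(A)\ge\tau$ give

$$\Phi(A)\le\mu\bigl(c(A)-k^2\tau\bigr)-\theta c(A)
=-\mu k^2\tau\Bigl(1-\frac{c(A)}N\Bigr)
\le-60k\tau\Bigl(1-\frac{c(A)}N\Bigr).$$

In both cases $\Phi(A)\le0$, and moreover

$$\Phi(A)\le-18k\tau\qquad\text{if } N/3\le c(A)\le 2N/3, \tag{2}$$

$$\Phi(A)\le-28\tau\qquad\text{if } k\tau\le c(A)\le 2N/3. \tag{3}$$

*Separating occurrences.* Let $T\subseteq S$ consist of $k$ variables of size $\tau$, and let $P=T\times\{1,2\}$ be their $2k$ arguments. A *configuration* is a pair $(A,U)$ with $A\subseteq S\setminus T$ and $U\subseteq P$. It describes an input to $H$: the arguments in $U$ and in $A\times\{1,2\}$ take their values from $y$, and all others take their values from $x$. Define

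$$G(A,U)=H(A,U)-F(x)-\theta c(A)-\tfrac12\theta\tau|U|.$$

Then $G(A,\emptyset)=\Phi(A)$ and $G(A,P)=\Phi(A\cup T)$. Since $\theta\le2$, adding or removing one member of $U$ changes $G$ by at most $2\tau$. For $0\le\lambda\le1$, let

$$G_\lambda(A,U)=G(A,U)-2\tau|U|+\lambda\,\sigma(A,U),
\qquad
\sigma(A,U)=4\tau|U|-24\tau\frac{c(A)}N .$$

Narrowness is used only through the following statement.

$(*)$ *If $(A,U)$ does not maximize $G_\lambda$, some configuration $(A',U')$ with $|U\triangle U'|\le2$ has a larger value.*

To prove $(*)$, note that on configurations $G_\lambda$ agrees with a tilt of $H$. Add to this tilt penalties for giving an argument $(e,i)$ a value outside $\{x_e,y_e\}$. Make them so large that every penalized input is worse than every configuration. Fix the arguments of variables outside $S$ according to $x$, and contract the two arguments of each variable in $S\setminus T$. By Proposition 2, the result is a narrow function $g$ of the arguments in $P$.

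If $G_\lambda(A,U)<g(U)$, we can improve without changing $U$. Otherwise $U$ does not maximize $g$, and Proposition 1 gives an improvement that changes at most two arguments in $P$. In either case the improved input incurs no penalty, so it is a configuration. This proves $(*)$.

*The jump.* Call $(A,U)$ *low* if $c(A)<N/3$, and *high* if $c(A)>2N/3$. Every maximizer of every $G_\lambda$ is low or high, because in the remaining range (2) gives

$$G_\lambda(A,U)\le\Phi(A)+4\tau|U|\le-18k\tau+8k\tau<0=G_\lambda(\emptyset,\emptyset).$$

At $\lambda=0$ the low configuration $(\emptyset,\emptyset)$ is a maximizer, since $G_0(A,U)\le\Phi(A)\le0$.

At $\lambda=1$ no low configuration is a maximizer. Indeed, if $(A,U)$ is low, then $k\tau\le c(A\cup T)<N/3+k\tau\le 2N/3$. So (3) gives

$$G_1(A,U)\le G(A,U)+2\tau|U|\le\Phi(A\cup T)+4k\tau\le4k\tau-28\tau,$$

whereas $G_1(S\setminus T,P)\ge4k\tau-24\tau$.

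There are finitely many configurations, so there is a greatest $\lambda^*$ at which some maximizer is low, and $\lambda^*<1$. Among the low maximizers at $\lambda^*$, choose $(A,U)$ with the greatest slope $\sigma$. Take $\lambda>\lambda^*$ so close to $\lambda^*$ that every configuration worse than $(A,U)$ at $\lambda^*$ is still worse at $\lambda$.

Since $(A,U)$ does not maximize $G_\lambda$, statement $(*)$ supplies a better configuration $(A',U')$ with $|U\triangle U'|\le2$. It must be a maximizer at $\lambda^*$, and its slope must exceed that of $(A,U)$. Hence it is not low, and so it is high. But then

$$\sigma(A',U')-\sigma(A,U)<8\tau-\frac{24\tau}{3}=0,$$

a contradiction. ∎

We turn to the classification. For a binary function $h$ and ordered pairs $\alpha=(a,a')$, $\beta=(b,b')$, write

$$\Delta_h(\alpha,\beta)=h(a,b)+h(a',b')-h(a,b')-h(a',b).$$

Given a linear order on $D$, a function is *supermodular* if every binary function $h$ obtained from it by fixing all but two arguments has $\Delta_h(\alpha,\beta)\ge0$ whenever $a<a'$ and $b<b'$. This is equivalent to the usual lattice definition [To].

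THEOREM 2. *Let $\Gamma$ be a finite set of nonnegative rational-valued functions on a finite domain $D$. With weights and unary terms allowed as in Section 1, the following hold.*

(a) *If some linear order on $D$ makes every function in $\Gamma$ supermodular, then* MAX($\Gamma$)-$B$ *is solvable in polynomial time for every $B$.*

(b) *If every function in $\Gamma$ is narrow, then* MAX($\Gamma$)-2 *has a PTAS. Its running time is $2^{O(1/\varepsilon^2)}$ times a fixed polynomial in the input length.*

(c) *If neither condition holds, then* MAX($\Gamma$)-2 *is* MAX SNP-*hard.*

(d) *If the condition in* (a) *fails, then* MAX($\Gamma$)-3 *is* MAX SNP-*hard.*

*Proof.* (a) This is the known reduction to submodular function minimization [CCJK]. Unary terms are supermodular under every order.

(b) Scale the functions in $\Gamma$ to be integer-valued, adjusting the weights accordingly. Let $M\ge1$ bound their values and $r\ge1$ their arities. Suppose that the objective has $n$ terms, including the unary ones, and let $W$ be the sum of the maxima of these terms. We may assume $W>0$. A random assignment maximizes each term with probability at least $|D|^{-r}$, so $W\le|D|^r\,OPT$.

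Round every $w_j$ and every $p_e(a)$ down to a multiple of $\delta=\varepsilon W/(nM|D|^r)$. No assignment loses more than $nM\delta\le\varepsilon\,OPT$. Put $k=\lceil120r|D|^r/\varepsilon\rceil$. Starting anywhere, make improving changes of at most $2k^2$ variables in the rounded instance until none is left. There are at most $W/\delta=O(n/\varepsilon)$ steps.

To analyze the result, give each occurrence of a variable its own argument, and add dummy arguments so that each variable has exactly two. Attach $p_e$ to the first of them. By Proposition 2, the rounded objective becomes a narrow function $H$. We may take $c_e$ to be the sum of the maxima of the terms that contain $e$, so that $\sum_e c_e\le rW$. By Theorem 1, the error in the rounded instance is at most $120rW/k\le\varepsilon\,OPT$. The total error is at most $2\varepsilon\,OPT$.

For the running time, call two variables adjacent if they share a constraint. The gain of a change is the sum of the gains of its connected components, so only connected changes need to be tried. The adjacency graph has bounded degree. Hence there are at most $n\,2^{O(k^2)}$ connected changes, and they can be listed within the stated time.

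(c, d) Let $B=2$ for (c) and $B=3$ for (d). A *gadget* is an instance of MAX($\Gamma$)-$B$ with some variables designated as *terminals*, each of which occurs in at most one constraint. The gadget defines a function of its terminals, by maximization over its other, *internal*, variables.

We disregard additive constants, so unary terms of either sign are available. Thus gadgets can be tilted and scaled by positive factors, using rational numbers. A terminal can be fixed or made internal. We can also *glue* two disjoint gadgets, by identifying a terminal of one with a terminal of the other and making it internal.

We shall construct a gadget that negates a two-valued variable and another that copies it. The first construction follows the method of pairs used for unrestricted occurrences in [KZ].

*Negation.* A *pair* now means an ordered pair of distinct elements of $D$, and $\bar\alpha$ is the reverse of $\alpha$. Write $\alpha\sim\beta$ if $\Delta_h(\alpha,\beta)>0$ for the function $h$ of some two-terminal gadget.

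A $2\times2$ table is determined up to tilts by its $\Delta$. So if $(a,a')\sim(b,b')$, we can tilt and scale the gadget to have value $0$ at $(a,b)$ and $(a',b')$, value $-1$ at $(a,b')$ and $(a',b)$, and smaller values elsewhere. Call this a *wire* from $(a,a')$ to $(b,b')$. Conversely, a gadget whose only maximizers are $(a,b)$ and $(a',b')$ shows that $(a,a')\sim(b,b')$. Gluing wires therefore shows that $\sim$ is transitive. It is also symmetric, and $\alpha\sim\beta$ implies $\bar\alpha\sim\bar\beta$.

We claim that $\alpha\sim\bar\alpha$ for some $\alpha$. Suppose not. Then reversal matches each class of the equivalence relation "$\alpha=\beta$ or $\alpha\sim\beta$" with a different class. Choose one class from each such couple. The chosen pairs are the arcs of a tournament on $D$. For chosen $\alpha,\beta$ and any gadget function $h$ we have $\Delta_h(\alpha,\beta)\ge0$, since otherwise $\alpha\sim\bar\beta$.

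As $\alpha$ runs over the arcs of a directed cycle, the numbers $\Delta_h(\alpha,\beta)$ sum to zero. Hence $\Delta_h(\alpha,\beta)=0$ whenever $\alpha$ lies on a directed cycle. This holds for chosen $\beta$, and so for all $\beta$; by symmetry it also holds with the roles of the two pairs exchanged.

Order $D$ so that arcs between different strong components go upward. Every increasing pair is now either chosen, or lies within a strong component and makes every $\Delta_h$ vanish. All functions in $\Gamma$ are thus supermodular, contrary to assumption. This proves the claim. Fix $\alpha=(a,a')$ with $\alpha\sim\bar\alpha$, and let $h$ be a wire from $\alpha$ to $\bar\alpha$.

*Copying.* A *copier* for a pair $(s,s')$ is a three-terminal gadget whose only maximizers are $(s,s,s)$ and $(s',s',s')$. If a pair has a copier, so does its reverse, and so does every pair related to it by $\sim$: glue a wire to each terminal. We show that $\alpha$ has a copier.

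For $B=3$, take three copies of $h$ and merge their first terminals into one internal variable.

For $B=2$, take a function in $\Gamma$ that is not narrow. It has a tilt with exactly two maximizers $u,v$, which differ, say, in positions $1,2,3$. Use these three positions as terminals, and put $\beta_i=(u_i,v_i)$. Making one terminal internal shows that $\beta_1\sim\beta_2$ and $\beta_1\sim\beta_3$. Gluing wires to terminals 2 and 3 then gives a copier for $\beta=\beta_1=(b,b')$.

It remains to pass from $\beta$ to $\alpha$. By transitivity there is a wire $g$ from $\beta$ to $\beta$. Put $\varphi(s)=g(s,b')-g(s,b)$, so that $\varphi(b)\ne\varphi(b')$. Any pair $(s,s')$ with $\varphi(s)\ne\varphi(s')$ is related to $\beta$ or to $\bar\beta$, and hence has a copier. If $\varphi(a)\ne\varphi(a')$ we are done.

Otherwise choose $s\in\{b,b'\}$ with $\varphi(s)\ne\varphi(a)=\varphi(a')$. Both $(a,s)$ and $(s,a')$ have copiers, and

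$$\Delta_h((a,s),\alpha)+\Delta_h((s,a'),\alpha)=\Delta_h(\alpha,\alpha)\ne0.$$

One of these two pairs is therefore related to $\alpha$ or to $\bar\alpha$. So $\alpha$ has a copier in this case too. By gluing copiers in a tree, or making terminals internal, we obtain copiers for $\alpha$ with any positive number of terminals.

*The reduction.* MAX CUT is MAX SNP-hard on graphs of degree at most $d$, for a suitable constant $d$ [PY, AK]. Take such a graph with $m$ edges and no isolated nodes. Let $R$ be the difference between the largest and smallest values of $h$.

Represent each node by a copier for $\alpha$, with one terminal per incident edge. Scale it so that every assignment to its terminals other than the two maximizers loses at least $dR$. Represent each edge by a copy of $h$, glued to the corresponding terminals at its two ends. The result is an instance of MAX($\Gamma$)-$B$.

Given any assignment, first optimize the interior of each gadget. If the terminals of a copier are neither all $a$ nor all $a'$, reset them to $a$ and reoptimize the affected interiors. The copier gains at least $dR$, and the incident wires lose at most $dR$ in total. We thus reach, without loss, an assignment that describes a cut. Its value is the size of the cut plus a number $K$ that depends only on the graph. Every cut arises in this way.

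The optimum is therefore $K$ plus the maximum cut, and the error of the recovered cut is at most the error of the given assignment. The instance consists of $O(m)$ gadgets from a fixed finite list, so its optimum is $O(m)$, while the maximum cut is at least $m/2$. Both conditions for an L-reduction hold. ∎

Consequently, unless P = NP, MAX($\Gamma$)-2 has a PTAS exactly in cases (a) and (b). For example, neither ONE-IN-THREE nor ONE-IN-FOUR is supermodular. With two occurrences, the first has a PTAS and the second is MAX SNP-hard, although satisfiability is a matching problem for both.

## 3. EXTENSIONS

Theorem 1 does not require $H$ to be a sum of functions of bounded arity. It is enough that we can evaluate $H$, and that $\sum c_e$, taken over the variables on which two solutions differ, is comparable with the optimum. We apply this to matroids.

### Weighted Matroid Parity

We are given a matroid on $E\times\{1,2\}$, through an oracle for independence, and a nonnegative rational weight $w_e$ for each $e\in E$. A set $A\subseteq E$ is *feasible* if $A\times\{1,2\}$ is independent. We seek a feasible set of maximum weight. Weighted matching and weighted matroid intersection are special cases. Let $m=|E|\ge2$.

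THEOREM 3. *For every matroid given by an independence oracle and every $0<\varepsilon<1$, a feasible set of weight at least $(1-\varepsilon)OPT$ can be found deterministically with $m^{O(1/\varepsilon^2)}$ oracle calls and arithmetic operations.*

*Proof.* Give both elements $(e,1)$ and $(e,2)$ the weight $w_e$. For a set $X$ of elements, let $\rho(X)$ be the maximum weight of an independent subset of $X$. The greedy algorithm computes it.

The function $\rho$ has the exchange property [Sh]; we include the short argument. Let $I\subseteq X$ and $J\subseteq Y$ attain $\rho(X)$ and $\rho(Y)$, and let $i\in X\setminus Y$. If $i\notin I$, or if $J+i$ is independent, then $Z=\{i\}$ works. Otherwise the circuit in $J+i$ contains an element $j\ne i$ outside the span of $I-i$, because $i$ itself is outside that span. Both $I-i+j$ and $J+i-j$ are independent, and their total weight is that of $I$ and $J$. So $Z=\{i\}$ works if $j\in X$, and $Z=\{i,j\}$ works if $j\notin X$.

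It follows that $H(X)=\rho(X)-\frac12w(X)$ is narrow. Adding an element $(e,i)$ increases $\rho$ by an amount between $0$ and $w_e$, so we may take $c_e=w_e/2$. The objective of Theorem 1 is

$$F(A)=\rho(A\times\{1,2\})-w(A).$$

If $A$ is feasible, then $F(A)=w(A)$. For arbitrary $A$, take a heaviest independent subset $I$ of $A\times\{1,2\}$. An index $e\in A$ contributes $w_e$, $0$, or $-w_e$ to $F(A)$, according as $I$ contains two, one, or none of its elements. The indices of the first kind thus form a feasible set $A^\circ$ with $w(A^\circ)\ge F(A)$.

The algorithm starts with $A=\emptyset$. As long as some $C$ with $|C\triangle A|\le2k^2$ has $F(C)>F(A)$, it replaces $A$ by $C^\circ$. The set $A$ stays feasible, its weight increases, and at the end it is $2k^2$-optimal. If $A^*$ is an optimal feasible set, Theorem 1 gives

$$w(A^*)-w(A)\le\frac{60}{k}\,w(A\triangle A^*)\le\frac{120}{k}\,w(A^*).$$

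To bound the number of steps, preprocess the instance. Discard every $e$ for which $\{e\}$ is infeasible. The largest remaining weight $W$ is at most $OPT$, and we may assume that it is positive. Round all weights down to multiples of $\varepsilon W/(2m)$. This costs at most $\varepsilon\,OPT/2$, and leaves room for at most $2m^2/\varepsilon$ steps. Each step examines $m^{O(k^2)}$ sets. Taking $k=\lceil240/\varepsilon\rceil$ completes the proof. ∎

## 4. DISCUSSION

Assume P $\ne$ NP. For weighted constraints with unary terms, Theorem 2 determines the least number of occurrences at which approximation schemes cease to exist. One occurrence is always trivial. Supermodular constraints never become hard, other narrow constraints become hard at three occurrences, and all the rest are hard at two. In the narrow case, the property that prevents the copying of a variable is also the property that makes local search succeed.

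Several questions are not settled here. We have not shown that narrow constraints of bounded arity can be optimized exactly in polynomial time; this is a weighted relative of Feder's question on delta-matroids. Theorem 1 gives error $O(1/\sqrt L)$ for changes of $L$ variables, while long alternating paths show only that it can be of order $1/L$. Finally, our hardness proof uses both the weights and the unary terms. Without them the schemes still apply, but further problems become easy, and their classification remains to be found.

## REFERENCES

[AK] P. Alimonti and V. Kann, Some APX-completeness results for cubic graphs, *Theoret. Comput. Sci.* **237** (2000), 123–134.

[ALMSS] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, Proof verification and the hardness of approximation problems, *J. ACM* **45** (1998), 501–555.

[BC] A. Bouchet and W. H. Cunningham, Delta-matroids, jump systems, and bisubmodular polyhedra, *SIAM J. Discrete Math.* **8** (1995), 17–32.

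[CCJK] D. Cohen, M. Cooper, P. Jeavons, and A. Krokhin, The complexity of soft constraint satisfaction, *Artificial Intelligence* **170** (2006), 983–1016.

[CCLV] N. Cheung, T. Chin, G. Liu, and C. Vinzant, "Valuated Delta Matroids and Principal Minors of Hermitian Matrices," preprint, 2025.

[Cr] N. Creignou, A dichotomy theorem for maximum generalized satisfiability problems, *J. Comput. System Sci.* **51** (1995), 511–522.

[DJKK] V. Deineko, P. Jonsson, M. Klasson, and A. Krokhin, The approximability of MAX CSP with fixed-value constraints, *J. ACM* **55**, 4 (2008).

[DW] A. Dress and W. Wenzel, A greedy-algorithm characterization of valuated Δ-matroids, *Appl. Math. Lett.* **4** (1991), 55–58.

[Fe] T. Feder, Fanout limitations on constraint systems, *Theoret. Comput. Sci.* **255** (2001), 281–293.

[IK] S. Iwata and Y. Kobayashi, A weighted linear matroid parity algorithm, *in* "Proc. 49th Annual ACM Symp. on Theory of Computing," 2017.

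[JK] P. M. Jensen and B. Korte, Complexity of matroid property algorithms, *SIAM J. Comput.* **11** (1982), 184–190.

[KKR] A. Kazda, V. Kolmogorov, and M. Rolínek, Even delta-matroids and the complexity of planar Boolean CSPs, *ACM Trans. Algorithms* **15**, 2 (2019).

[KS] J. Komlós and E. Szemerédi, Topological cliques in graphs, *Combin. Probab. Comput.* **3** (1994), 247–256.

[KSTW] S. Khanna, M. Sudan, L. Trevisan, and D. P. Williamson, The approximability of constraint satisfaction problems, *SIAM J. Comput.* **30** (2001), 1863–1920.

[Ku] F. Kuivinen, "Approximability of Bounded Occurrence Max Ones," arXiv:cs/0606057, 2006.

[KZ] V. Kolmogorov and S. Živný, The complexity of conservative valued CSPs, *J. ACM* **60**, 2 (2013).

[Lo] L. Lovász, The matroid matching problem, *in* "Algebraic Methods in Graph Theory," North-Holland, Amsterdam, 1981.

[LSV] J. Lee, M. Sviridenko, and J. Vondrák, Matroid matching: The power of local search, *SIAM J. Comput.* **42** (2013), 357–379.

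[Mu] K. Murota, "Discrete Convex Analysis," SIAM, Philadelphia, 2003.

[PY] C. H. Papadimitriou and M. Yannakakis, Optimization, approximation, and complexity classes, *J. Comput. System Sci.* **43** (1991), 425–440.

[Sh] A. Shioura, Matroid rank functions and discrete concavity, *Japan J. Indust. Appl. Math.* **29** (2012), 535–546.

[So] J. A. Soto, A simple PTAS for weighted matroid matching on strongly base orderable matroids, *Discrete Appl. Math.* **164** (2014), 406–412.

[To] D. M. Topkis, Minimizing a submodular function on a lattice, *Oper. Res.* **26** (1978), 305–321.

[TZ] J. Thapper and S. Živný, The complexity of finite-valued CSPs, *J. ACM* **63**, 4 (2016).
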